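# The reflection leapfrog: Hamiltonian efficiency, uniformly over coordinate-wise scales, tails and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo is efficient in high dimensions, but one narrow or light-tailed coordinate can ruin it. The Barker proposal tolerates a few such coordinates, but has no momentum. We show that Hamiltonian efficiency can be kept even when every coordinate is badly behaved. For targets proportional to $\exp\{-W(x)-\sum_i u_i(x_i)\}$, we introduce a Metropolis–Hastings scheme whose basic step uses one gradient of $W$ and makes $d$ separate binary decisions. For strongly log-concave targets, its $L^2$ relaxation time costs $\tilde O\big((\kappa+\kappa_H)^{1/2}d^{1/4}\big)$ gradient evaluations, where $\kappa$ and $\kappa_H$ measure the second and third derivatives of the convex function $W$ alone. The $u_i$ are arbitrary convex functions, so they may have any scales, arbitrarily light tails, kinks and hard constraints. The best earlier bound with this uniformity was $\tilde O(\kappa d^{1/2})$. Our result is a true spectral gap, with no exceptional set, and it deteriorates only logarithmically when the step-size is too large.

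## 1 Introduction

Markov chain Monte Carlo (MCMC) methods that use gradients are the default tool for sampling from high-dimensional distributions. On smooth product targets in dimension $d$, the cost of an effective sample is of order $d$ for the random walk Metropolis, $d^{1/3}$ for the Langevin algorithm and $d^{1/4}$ for Hamiltonian Monte Carlo (HMC); see Beskos et al. (2013). These gains depend on the step-size being small relative to the stiffest part of the target. In statistical models, much of the stiffness comes from terms involving one parameter at a time, such as a large Poisson count, a sparsity prior or a positivity constraint.

Livingstone and Zanella (2022) quantified this fragility. They showed that shrinking one coordinate by a factor $\lambda$ makes the spectral gaps of the Langevin and Hamiltonian schemes exponentially small. Their Barker proposal uses the gradient only to choose $d$ signs. It loses just a factor $\lambda$, and it retains the $d^{1/3}$ scaling (Vogrinc et al., 2023). They asked whether such robustness can be combined with momentum and the $d^{1/4}$ scaling. A mixture of HMC and a random walk has both properties, but on different targets. The substantial question is whether Hamiltonian efficiency is possible *on the badly behaved target itself*, however many coordinates are involved.

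Existing non-asymptotic results give either speed or uniformity. Suppose first that the whole potential is smooth, with condition number $\kappa$. The cost $\tilde O(\sqrt\kappa\,d^{1/4})$ is then known for HMC on Gaussians (Apers et al., 2024), and for the proximal bouncy particle sampler from a warm start (Chen et al., 2026a); see also Yuan et al. (2026). Adjusted Hamiltonian schemes are analysed under Hessian regularity by Zhang et al. (2026) and Bou-Rabee (2026). The latter reports a bound of Oberdörster of order $(\kappa+\kappa_H)^{1/2}d^{1/4}$, in the notation of Section 2. More elaborate algorithms achieve smaller powers of $d$ (Chen et al., 2026b; OpenAI, 2026). All of these bounds diverge with the curvature of a single coordinate. For composite potentials, with a smooth and a non-smooth part, see Lee et al. (2021), Mou et al. (2022) and Fan et al. (2023). The best bound we know that is uniform over the non-smooth part is $\tilde O(\kappa d^{1/2})$, due to Liu and Chewi (2026).

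In this article we introduce the *reflection leapfrog*, and prove that it attains the smooth Hamiltonian rate uniformly over all separable convex terms. Section 2 sets out the framework and shows that the Barker proposal has no such uniformity. Section 3 derives the algorithm and Section 4 states the results. To our knowledge, these are the first bounds with this uniformity that are accelerated in $\kappa$ or smaller than $d^{1/2}$ in the dimension. We also know of no earlier global spectral gap at this cost for a Metropolis-adjusted Hamiltonian scheme, even on smooth targets. Proofs are in the supplement.

### 1.1 Basic setup and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors, and $\gamma$ is the standard normal density on $\mathbb R$.

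## 2 Robustness to coordinate-wise terms

### 2.1 Analytical framework

We consider probability densities on $\mathbb R^d$ of the form
$$
\pi(x)\propto\exp\Big\{-W(x)-\sum_{i=1}^d u_i(x_i)\Big\}.\tag{1}
$$

**Condition 2.1.** (i) Each $u_i:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite on some open interval.

(ii) $W\in C^2(\mathbb R^d)$, and for some $L>0$ and $M\in[0,\infty]$ its Hessian $H$ satisfies
$$0\preceq H(x)\preceq L I_d,\qquad \|H(x)-H(x')\|_F\le M|x-x'|.$$

**Condition 2.2.** For some $m\in(0,L]$, the function $W(x)+\sum_iu_i(x_i)-m|x|^2/2$ is convex.

The value $M=\infty$ means that no Hessian regularity is assumed. Set
$$
\kappa=\frac Lm,\qquad \kappa_H=\frac M{m^{3/2}},\qquad 
n_*=\min\big\{(\kappa+\kappa_H)^{1/2}d^{1/4},\ \kappa d^{1/2}\big\}.\tag{2}
$$
No upper bound on any derivative of the $u_i$ appears here. Examples with $M=0$ include truncated Gaussians, the Bayesian lasso, and latent Gaussian models with log-concave coordinate-wise likelihoods. The Poisson random effects model of Livingstone and Zanella (2022) is of the last type.

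As is usual in composite sampling, the splitting (1) is given and we count evaluations of $W$ and $\nabla W$. One-dimensional operations on the $u_i$ are treated as exact.

### 2.2 Measure of performance

For a $\pi$-reversible kernel $P$, define
$$
\mathcal E(P,f)=\frac12\int\{f(x')-f(x)\}^2\pi(dx)P(x,dx'),\qquad 
\mathrm{Gap}(P)=\inf_f\frac{\mathcal E(P,f)}{\mathrm{Var}_\pi f}.
$$
Every $f\in L^2(\pi)$ has asymptotic variance at most $2\,\mathrm{Var}_\pi f/\mathrm{Gap}(P)$. The cost of an iteration divided by the gap therefore bounds the cost of an effective sample, for all test functions at once.

### 2.3 Several narrow coordinates

For the random walk and Barker schemes, the losses caused by different coordinates multiply.

**Proposition 2.1.** *Let $\pi=\bigotimes_iN(0,\lambda_i^2)$, and let $P$ be the random walk or Barker algorithm with $N(0,\sigma^2I_d)$ noise. Then*
$$\mathrm{Gap}(P)\le\prod_{i=1}^d\min\{1,2\lambda_i/\sigma\}.$$
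*If $k$ of the $\lambda_i$ equal $\lambda$ and another equals one, then $\mathrm{Gap}(P)\le(2\lambda)^{2k/(k+2)}$ for every $\sigma$.*

When all $\lambda_i\le1$, these targets satisfy Conditions 2.1 and 2.2 with $\kappa=1$ and $M=0$. No choice of $\sigma$ makes either scheme uniformly efficient over our class.

## 3 Combining robustness and momentum

### 3.1 A product approximation

Fix $h>0$ and a symmetric log-concave density $\nu$ on $\mathbb R$. Unless stated otherwise, $\nu=\gamma$. Let $\mu$ be the law of $(X,Y)$, where $X\sim\pi$, $Y=X+h\xi$, and $\xi\sim\nu^{\otimes d}$ is independent of $X$. Write $\mu_Y$ for the law of $Y$ and $\pi_y$ for the law of $X$ given $Y=y$.

Linearising $W$ at $y$ turns $\pi_y$ into a product measure $q_y=\bigotimes_i q_{y,i}$, with
$$
q_{y,i}(t)\propto\exp\{-u_i(t)-t\,\partial_iW(y)\}\,\nu\big((y_i-t)/h\big).
$$
The density ratio is
$$
\omega(x,y):=\frac{d\pi_y}{dq_y}(x)\propto e^{-R(x,y)},\qquad 
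R(x,y)=W(x)-W(y)-\nabla W(y)\cdot(x-y).\tag{3}
$$
This construction underlies the auxiliary samplers of Titsias and Papaspiliopoulos (2018) and the method of Liu and Chewi (2026).

### 3.2 The reflection leapfrog

We alternate two reflections. First each $x_i$ is offered its mirror image in the mode of $q_{y,i}$. Then $y$ is reflected through the new $x$.

> **Algorithm 1: one reflection leapfrog step**
>
> **Require:** position $x$, velocity $\xi$, step-size $h$.
>
> 1. Set $y=x+h\xi$ and $z=y-h^2\nabla W(y)$.
> 2. For each $i$, compute $c_i=\arg\min_t\{u_i(t)+(t-z_i)^2/(2h^2)\}$, the mode of $q_{y,i}$.
> 3. Independently for each $i$, set $x_i'=2c_i-x_i$ with probability $\min\{1,q_{y,i}(2c_i-x_i)/q_{y,i}(x_i)\}$. Otherwise set $x_i'=x_i$.
> 4. Set $\xi'=(x'-y)/h$.
>
> **Output:** $(x',\xi')$.

If every $u_i$ vanishes, all reflections are accepted and this is the position Verlet integrator with time step $2h$. In general, a coordinate that rejects stays where it is and reverses its velocity, while the others move on. As in the Barker proposal, $d$ binary decisions are made in parallel from one gradient.

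Reflection as a sampling device goes back to Adler (1981), and its Metropolised form to Brown and Woch (1987) and Creutz (1987). Reversal upon rejection appears in Gustafson (1998) and in the sequential integrator of Nishimura et al. (2020). The closest construction is that of Chen et al. (2026a), who also reflect $y$ through $x$, but update $x$ with a bouncy particle process driven by the full gradient.

Iterating Algorithm 1 produces a path $x_0,y_1,x_1,y_2,\dots$ with $y_{l+1}=2x_l-y_l$. We accept $x_k$ with probability $\min(1,e^{-D_k})$, where
$$
D_k=W(x_k)-W(x_0)-\sum_{l=1}^k\nabla W(y_l)\cdot(x_l-x_{l-1})
=\sum_{l=1}^k\{R(x_l,y_l)-R(x_{l-1},y_l)\}.\tag{4}
$$
Put $Z_l=(x_l,y_{l+1})$ and $\vartheta(x,y)=R(x,2x-y)-R(x,y)$. Then
$$
D_k=R(Z_k)-R(Z_0)+\sum_{l=1}^k\vartheta(Z_l).\tag{5}
$$
This identity is the reason for the $d^{1/4}$ rate. It holds whichever coordinates reject, it does not involve the $u_i$, and $\vartheta$ vanishes when $W$ is quadratic.

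Let $T_h$ be the kernel that draws $\xi\sim N(0,I_d)$, draws $k$ uniformly from $\{1,\dots,n\}$, takes $k$ steps, and applies this test.

### 3.3 The full algorithm

A very narrow coordinate may simply oscillate under reflection, so we add a *refresh move*. It draws $y=x+h\xi$ with $\xi\sim\nu^{\otimes d}$, proposes $x'\sim q_y$, and accepts with probability $\min(1,e^{R(x,y)-R(x',y)})$. The proposal requires $d$ univariate log-concave draws (Gilks and Wild, 1992).

Call this kernel $K_h$ when $\nu=\gamma$, and $K_h^c$ when $\nu(s)=\frac{15}{16}(1-s^2)_+^2$. The second version has bounded increments whatever the gradient, and it takes care of the far tails.

> **Algorithm 2: Metropolis–Hastings with the reflection leapfrog**
>
> **Require:** current point $x$, scale $\sigma>0$, maximal length $n$.
>
> 1. With probability $1/2$, return $x$.
> 2. Otherwise draw $j\in\{0,1,\dots\}$ with probability $\{(j+1)(j+2)\}^{-1}$, and set $h=2^{-j}\sigma$.
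> 3. Apply one of $T_h$, $K_h$ and $K_h^c$, chosen uniformly.

From now on $P$ denotes the kernel of Algorithm 2. One iteration uses at most $n$ evaluations of $\nabla W$ and one new evaluation of $W$. Random step-sizes have been used for robustness by Grazzi et al. (2026), and by Qin (2026) to obtain a global spectral gap for the Langevin algorithm.

**Proposition 3.1.** *Under Condition 2.1, the kernels $T_h$, $K_h$, $K_h^c$ and $P$ are $\pi$-reversible.*

## 4 Robustness, scaling and ergodicity results

### 4.1 Scaling and robustness to tuning

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Assume Conditions 2.1 and 2.2. If*
$$n\ge Cn_*\log(2n_*)\qquad\text{and}\qquad\sigma\ge L^{-1/2}d^{-1/4},$$
*then*
$$
\mathrm{Gap}(P)\ge\frac{c}{\log^2\big(nd\sigma\sqrt L\big)}.
$$

An effective sample therefore costs $\tilde O(n_*)$ gradient evaluations. For a latent Gaussian model whose prior has condition number $\kappa$, the cost is $\tilde O(\sqrt\kappa\,d^{1/4})$ for every data set, however informative or heterogeneous. Without Hessian regularity, the bound is still $\tilde O(\kappa d^{1/2})$.

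Both requirements on the tuning parameters are one-sided. If $\sigma$ is too large by a factor $1/\lambda$, the lower bound decays only like $\log^{-2}(1/\lambda)$.

### 4.2 Geometric ergodicity

A weaker guarantee holds with no tuning at all.

**Proposition 4.2.** *Under Conditions 2.1 and 2.2, for every $\sigma>0$ and $n\ge1$,*
$$
\mathrm{Gap}(P)\ge \frac{c\,\min\{\sigma^2m,\ (\kappa d)^{-1}\}}{\log^2(2+\sigma\sqrt{Ld})}.
$$

Since $P$ is lazy, reversible and $\pi$-irreducible, it is therefore $\pi$-a.e. geometrically ergodic (Roberts and Tweedie, 2001), however light the tails.

### 4.3 Targets that are not strongly log-concave

Every log-concave distribution satisfies a Poincaré inequality. This is enough from a warm start.

**Theorem 4.3.** *Assume Condition 2.1, and suppose that $\mathrm{Var}_\pi f\le m^{-1}\mathbb E_\pi|\nabla f|^2$ for all locally Lipschitz $f$, where $m\le L$. Define $n_*$ by (2). Let $d\pi_0/d\pi\le\beta$ and $\epsilon\in(0,1)$. If $n\ge Cn_*\log(2n_*\beta/\epsilon)$ and $\sigma\ge L^{-1/2}d^{-1/4}$, then*
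$$\|\pi_0P^t-\pi\|_{TV}\le\epsilon\qquad\text{for all }t\ge C\log^2(nd\sigma\sqrt L)\log(2\beta/\epsilon).$$

### 4.4 Why rejections do not destroy the momentum

A positive fraction of the coordinates may reject at every step, so the path need not approximate any Hamiltonian flow. The proof shows that slowly mixing functions barely depend on those coordinates. It has three parts.

1. An exact identity shows that, given $y$, a slow function is nearly linear, in a direction along which $\pi_y$ has nearly the largest possible variance (Lemma A.3).
2. This variance deficit controls the rejections, weighted by the dependence of the function on each coordinate (Lemmas B.1 and B.2).
3. A telescoping argument then gives ballistic motion outside an event of probability $e^{-2p}$ (Proposition C.4). The step-size must shrink like $p^{-1/2}$, and the better isoperimetry of sets of probability $e^{-p}$ exactly compensates for this.

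The use of a Poisson equation and a Bochner-type identity follows the $L^2$ theory of hypocoercivity (Dolbeault et al., 2015; Lu and Wang, 2022). Chen et al. (2026a) develop a discrete version for smooth targets, also through a reduction to affine functions.

## 5 Discussion

Separable convex terms need not cost any gradient evaluations beyond those of HMC on the smooth part of the target. The step that makes this possible is to accept or reject these terms one coordinate at a time, leaving only the interaction $W$ to the global test.

The result has several limitations. Unlike the Barker proposal, the algorithm needs the splitting (1), and the cost of its scalar operations may depend on the $u_i$. Heterogeneity within $W$ is still paid for through $\sqrt\kappa$, which cannot be avoided in high dimensions even for Gaussians (Chewi et al., 2023). We do not improve the cost of the first sample from a cold start. For that one can use the method of Liu and Chewi (2026), which also allows non-separable terms. The constants have not been optimised, and we report no simulations.

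It would be interesting to obtain the same rate from evaluations of $\pi$ and $\nabla\log\pi$ alone, or without Hessian regularity.

---

# Supplement

Condition 2.1 and the Poincaré inequality with constant $1/m$ are in force throughout. Condition 2.2 is used only where stated. Unmarked expectations and norms of functions of $(x,y)$ refer to $\mu$.

## A Tools to bound spectral gaps

We use two standard facts.

**(F1)** An $m$-strongly log-concave measure satisfies
$$\mathrm{Var}f\le m^{-1}\mathbb E|\nabla f|^2,\qquad\mathrm{Ent}f^2\le2m^{-1}\mathbb E|\nabla f|^2.$$
For $\Lambda$-Lipschitz $f$, it also satisfies $\mathbb Ee^{t|f-\mathbb Ef|}\le2e^{t^2\Lambda^2/(2m)}$ (Bakry et al., 2014). The Poincaré inequality alone gives $\mathbb Ee^{\sqrt m|f-\mathbb Ef|/\Lambda}\le6$ (Bobkov and Ledoux, 1997).

**(F2)** For $\xi\sim N(0,I_d)$, locally Lipschitz $f$ and $r\ge2$, we have $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\||\nabla f|\|_{L^r}$ (Pisier, 1986). Also $\||\xi|\|_{L^r}\le\sqrt{rd}$.

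The first lemma is the slicing argument of Bakry et al. (1995).

**Lemma A.1.** *Suppose that $\|f\|^2\le K\mathcal E(P,f)+\pi(A)/8$ whenever $0\le f\le1_A$ and $0<\pi(A)\le1/2$. Then $\mathrm{Gap}(P)\ge1/(32K)$.*

*Proof.* Subtract a median and split into positive and negative parts. It then suffices to show $\|f\|^2\le32K\mathcal E(P,f)$ for $f\ge0$ in $L^2(\pi)$ with $\pi(f>0)\le1/2$.

For $k\in\mathbb Z$, let $A_k=\{f>2^k\}$ and $f_k=\min\{(f-2^k)_+,2^k\}$. The hypothesis gives
$$4^k\pi(A_{k+1})\le\|f_k\|^2\le K\mathcal E(P,f_k)+4^k\pi(A_k)/8.$$
The increments of the $f_k$ share a sign and sum to the increment of $f$, so $\sum_k\mathcal E(P,f_k)\le\mathcal E(P,f)$. The finite sum $S=\sum_k4^k\pi(A_k)$ therefore satisfies $S/8\le K\mathcal E(P,f)$. Finally, $\|f\|^2\le4S$. ∎

For $g\in L^2(\pi)$, set
$$G(y)=\mathbb E[g(X)\mid Y=y],\qquad Bg(x)=\mathbb E[G(Y)\mid X=x].$$
The operator $B$ is self-adjoint, with $0\preceq B\preceq I$, and
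$$
\mathbb E\,\mathrm{Var}(g\mid Y)=\mathcal E(B,g),\qquad 
\mathbb E\,\mathrm{Var}(G\mid X)=\mathcal E(B,g)-\|(I-B)g\|^2.\tag{S1}
$$
Write $\ell_A=\log\{1/\pi(A)\}$.

**Lemma A.2.** *Let $\nu$ be either of the two noise densities, and let $K$ be the corresponding refresh kernel.*

*(i) If $\pi(g)=0$, then $\|g\|^2\le\{2+10/(h^2m)\}\mathcal E(B,g)$.*

*(ii) If also Condition 2.2 holds, then $\|1_ABg\|^2\le30\,\mathcal E(B,g)/(h^2m\ell_A)$.*

*(iii) If $|f(x)-f(x')|\le1$ for all $x,x'$, then $\mathcal E(B,f)\le2\mathcal E(K,f)+\mu(\omega>2)$. For the compactly supported noise with $h^2Ld\le1$, we have $\mathcal E(B,f)\le2\mathcal E(K,f)$ for all $f\in L^2(\pi)$.*

*Proof.* By density we may take $g$ bounded, so that $Bg$ is $C^1$. The scores $(\nu'/\nu)(\xi_i)$ are centred and orthogonal, with variance $1$ or $10$. Differentiating the convolution and using Bessel's inequality gives $h^2|\nabla Bg(x)|^2\le10\,\mathrm{Var}(G\mid X=x)$. Hence
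$$h^2\|\nabla Bg\|^2\le10\,\mathcal E(B,g).$$
Part (i) follows from the Poincaré inequality and $\|g\|^2\le2\mathcal E(B,g)+\|Bg\|^2$.

For (ii), put $\phi=Bg$. Since $\pi(e^{\ell_A1_A})\le2$, the entropy inequality and (F1) give
$$\ell_A\|1_A\phi\|^2\le\mathrm{Ent}\,\phi^2+\|\phi\|^2\log2\le3\|\nabla\phi\|^2/m.$$

For (iii), both forms integrate $\frac12\{f(x)-f(x')\}^2$ against $\mu_Y(dy)q_y(dx)q_y(dx')$. The weight is $\omega\omega'$ for $B$ and $\min(\omega,\omega')$ for $K$, where $\omega'=\omega(x',y)$. Split according to whether $\max(\omega,\omega')\le2$. In the compact case $0\le R\le Lh^2d/2\le1/2$, so $\omega\le2$ always. ∎

The next lemma is an exact discrete counterpart of Bochner's formula. Let $\bar x(y)$ be the mean of $\pi_y$.

**Lemma A.3.** *Let $\nu=\gamma$ and $g\in L^2(\pi)$. Put $N=\|(I-B)g\|$ and $V^2=\mathcal E(B,g)$, and define*
$$
\begin{aligned}
a(y)&=\nabla G(y),\qquad b(x)=\mathbb E[a(Y)\mid X=x],\\
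\rho(x,y)&=g(x)-G(y)-a(y)\cdot\{x-\bar x(y)\},\\
e(x,y)&=G(y)+G(2x-y)-2Bg(x),\\
\Delta(y)&=h^2|a(y)|^2-\mathrm{Var}_{\pi_y}\{a(y)\cdot X\}.
\end{aligned}
$$
*Then $\Delta\ge0$, $\mathbb E[\rho\mid Y]=0$, $\mathbb E[e\mid X]=0$, and*
$$
\|\rho\|^2+\mathbb E\Delta\le N^2,\qquad\|e\|\le2N,\qquad h\|a-b\|\le\sqrt2N,\qquad h\|b\|\le h\|a\|\le V.
$$

*Proof.* The measure $\pi_y$ is $h^{-2}$-strongly log-concave, so $\Delta\ge0$. Differentiating under the integral gives $h^2a(y)=\mathrm{Cov}_{\pi_y}(g,X)$. Expanding the square, we find $\mathbb E[\rho^2\mid Y]=\mathrm{Var}(g\mid Y)-h^2|a|^2-\Delta$. Thus
$$V^2=h^2\|a\|^2+\|\rho\|^2+\mathbb E\Delta.$$

For fixed $x$, expand $\xi\mapsto G(x+h\xi)$ into Hermite components $G_k$ of degree $k$. Then $h^2\|a\|^2=\sum_{k\ge1}k\|G_k\|^2$, while (S1) gives $V^2-N^2=\sum_{k\ge1}\|G_k\|^2$. Therefore
$$
N^2=\|\rho\|^2+\mathbb E\Delta+\sum_{k\ge2}(k-1)\|G_k\|^2.
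$$
The claims follow because $e=2(G_2+G_4+\cdots)$ and $h^2\|a-b\|^2=\sum_{k\ge2}k\|G_k\|^2$. ∎

## B Variance deficits and rejections

Call a density $q$ on $\mathbb R$ *standard* if $q\propto\gamma e^{-\varphi}$, where $\varphi$ is convex and lower semicontinuous with $\varphi\ge\varphi(0)=0$. In the variable $t=(x_i-c_i)/h$, each $q_{y,i}$ is standard.

Mollified Moreau envelopes give smooth, non-negative convex functions that converge pointwise to $\varphi$. By dominated convergence, the corresponding densities and their moments also converge.

**Lemma B.1.** *Let $q$ be standard, with mean $\bar t$ and variance $1-\varepsilon$.*

*(i) The function $\tau(t)=q(t)^{-1}\int_t^\infty(s-\bar t)q(s)\,ds$ satisfies $0\le\tau\le1$ and $\mathbb E_q(1-\tau)=\varepsilon$. Moreover, $\mathbb E_q[(t-\bar t)\psi]=\mathbb E_q[\tau\psi']$ for $C^1$ functions $\psi$ whose derivative grows at most polynomially.*

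*(ii) Let $t\sim q$. Set $t'=-t$ with probability $\min\{1,q(-t)/q(t)\}$, and $t'=t$ otherwise. Then $\mathbb E(t+t'-2\bar t)^2\le C\varepsilon$.*

*Proof.* (i) Clearly $\tau\ge0$. The integration formula follows from Fubini's theorem, and $\psi(t)=t$ gives $\mathbb E\tau=1-\varepsilon$. For smooth $\varphi$ we have $\mathbb E\varphi'=-\bar t$, so
$$\{1-\tau(t)\}q(t)=\int_t^\infty(\varphi'-\mathbb E\varphi')\,q\ge0,$$
because $\varphi'$ is non-decreasing. The general case follows by approximation.

(ii) Let $\theta=1-e^{-\varphi}$ and $Z=\int e^{-\varphi}\gamma$. On $[0,\infty)$ the function $\theta$ is non-decreasing, and Fubini's theorem gives
$$
\int_0^\infty(t^2-1)\theta\gamma=\int s\gamma(s)\,d\theta(s),\qquad
\int_0^\infty\theta\gamma=\int\Big(\int_s^\infty\gamma\Big)d\theta(s).\tag{S2}
$$
The analogous identities hold on the negative half-line. In particular,
$$0\le Z^{-1}\int(t^2-1)\theta\gamma=1-\mathbb Et^2\le\varepsilon.$$
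Since $t'\sim q$, the quantity to be bounded is at most
$$
\mathbb E(t+t')^2=4\int t^2\{q(t)-q(-t)\}_+\,dt\le4\min\Big\{1,\ Z^{-1}\!\int t^2\theta\gamma\Big\}.\tag{S3}
$$

We claim that there is an absolute $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies $\varphi(\pm1)\le1$. Stein's bound (Chen et al., 2011) and part (i) give
$$\|q-N(\bar t,1)\|_{TV}\le2\mathbb E|1-\tau|=2\varepsilon.$$
Along any sequence with $\varepsilon\to0$, the centred densities thus converge to $\gamma$. Being log-concave, they converge uniformly (Cule and Samworth, 2010, Proposition 2). Their modes $-\bar t$ then tend to zero, and so does $\varphi(\pm1)=\log\{q(0)/q(\pm1)\}-1/2$. This proves the claim.

If $\varepsilon>\varepsilon_0$, the result follows from (S3). Otherwise convexity gives $2\varphi(1/2)\le\varphi(1)\le1$, and so $\theta(1)-\theta(1/2)\ge e^{-1/2}\theta(1/2)$. The $d\theta$-mass of $[0,1/2]$ is therefore at most a constant times that of $[1/2,1]$. Also $\int_s^\infty\gamma\le4s\gamma(s)$ for $s\ge1/2$. Applying (S2) on both half-lines gives $\int\theta\gamma\le C\int(t^2-1)\theta\gamma$. Hence $Z^{-1}\int t^2\theta\gamma\le C\varepsilon$, and (S3) completes the proof. ∎

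For a measure $Q$ on $\mathbb R^d$ and $a\in\mathbb R^d$, let $\Delta_Q(a)=|a|^2-\mathrm{Var}_Q(a\cdot t)$. We need to compare this deficit under two measures. It is a very small difference of two large terms, so comparing the variances directly would not suffice.

**Lemma B.2.** *Let $q$ be a product of standard densities. Let $\tilde q=\omega q$ be a probability measure with $\omega\propto e^{-\Psi}$, where $\Psi\ge0$ is $C^2$ and $0\preceq\nabla^2\Psi\preceq I_d$. Let $\chi:\mathbb R^d\to[0,1]$ be 1-Lipschitz and compactly supported, with $\omega\ge e^{-3}$ on $\{\chi>0\}$. Then*
$$
\mathbb E_{\tilde q}[a^T\nabla^2\Psi\,a]\le2\Delta_{\tilde q}(a),\qquad
\Delta_q(a)\le6e^3\Delta_{\tilde q}(a)+6|a|^2q(\chi<1).
$$

*Proof.* We may assume that $\Psi$ and the $\varphi_i$ are smooth. Indeed, under the approximation above and mollification of $\Psi$, all terms converge, and $\omega$ converges uniformly on the support of $\chi$.

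For a vector field $w$, define
$$
\mathcal I(w)=|w-a|^2+\|\nabla w\|_F^2+\sum_i\varphi_i''w_i^2+w^T\nabla^2\Psi\,w.
$$
Let $\mathcal L\psi=-\tilde q^{-1}\mathrm{div}(\tilde q\nabla\psi)$ and $l=a\cdot(t-\mathbb E_{\tilde q}t)$. For $\psi\in C_c^\infty$, the integrated Bochner formula and $\mathbb E_{\tilde q}[l\mathcal L\psi]=\mathbb E_{\tilde q}[a\cdot\nabla\psi]$ give
$$
\mathbb E_{\tilde q}\mathcal I(\nabla\psi)=\Delta_{\tilde q}(a)+\mathbb E_{\tilde q}(\mathcal L\psi-l)^2.\tag{S4}
$$
The space $\mathcal LC_c^\infty$ is dense among mean-zero functions in $L^2(\tilde q)$ (Cordero-Erausquin et al., 2004, Lemma 3). Thus $\Delta_{\tilde q}(a)=\inf_\psi\mathbb E_{\tilde q}\mathcal I(\nabla\psi)$. The first claim follows from the pointwise bound $a^T\nabla^2\Psi a\le2\mathcal I(w)$.

In one dimension, the calculation behind (S4) is valid with $\psi'$ replaced by any compactly supported Lipschitz function. Apply it to each factor of $q$, with $\Psi=0$ and the other coordinates frozen. For every compactly supported Lipschitz field $v$, this gives
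$$
\Delta_q(a)\le\mathbb E_q\sum_i\{(v_i-a_i)^2+(\partial_iv_i)^2+\varphi_i''v_i^2\}.
$$
Take $v=\chi w$ with $w=\nabla\psi$. Almost everywhere on $\{\chi=0\}\cup\{\chi=1\}$ we have $\nabla\chi=0$. Elsewhere,
$$|v-a|^2\le2|w-a|^2+2|a|^2,\qquad\sum_i(\partial_iv_i)^2\le2\|\nabla w\|_F^2+4|w-a|^2+4|a|^2.$$
The integrand is therefore at most $6\mathcal I(w)1_{\chi>0}+6|a|^21_{\chi<1}$. Use $q\le e^3\tilde q$ on $\{\chi>0\}$ and take the infimum over $\psi$. ∎

## C Proofs

### C.1 Proofs for Sections 2 and 3

*Proof of Proposition 2.1.* The mean acceptance probability is continuous in the current point. Testing with indicators of shrinking balls shows that the gap is at most its value at $x=0$.

From $0$, both schemes propose $y\sim N(0,\sigma^2I_d)$. The random walk accepts with probability $\prod_ie^{-y_i^2/(2\lambda_i^2)}$, and the Barker scheme with probability $\prod_i\mathrm{sech}\{y_i^2/(2\lambda_i^2)\}$. Since $\mathrm{sech}\,t\le\min(1,2e^{-t})$, the first bound follows.

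In both schemes, each proposed increment has second moment $\sigma^2$. Testing with the coordinate of unit scale gives $\mathrm{Gap}(P)\le\sigma^2$. Finally, $\min\{\sigma^2,(2\lambda/\sigma)^k\}\le(2\lambda)^{2k/(k+2)}$. ∎

*Proof of Proposition 3.1.* Given $y$, a refresh move is an independence Metropolis step for $\pi_y$, so it is $\pi$-reversible.

Let $S_y$ be the kernel of steps 2 and 3 of Algorithm 1. It is a product of $q_{y,i}$-reversible kernels, so (3) gives
$$
e^{R(x,y)-R(x',y)}\mu(dx,dy)S_y(x,dx')=\mu(dx',dy)S_y(x',dx).
$$
The map $(x,y)\mapsto(x,2x-y)$ preserves $\mu$.

Let $\mathbf P_k$ be the law of $(Z_0,\dots,Z_n)$ obtained by drawing $Z_k\sim\mu$ and running the two alternating reflections both forwards and backwards. Induction on $k$ gives
$$
d\mathbf P_k/d\mathbf P_0=e^{-D_k}.\tag{S5}
$$
Reversing the segment $(x_0,y_1,\dots,y_k,x_k)$ exchanges its laws under $\mathbf P_0$ and $\mathbf P_k$. It therefore preserves their minimum, which is $\min(1,e^{-D_k})\mathbf P_0$. This is detailed balance for $T_h$. ∎

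### C.2 The acceptance test

In Sections C.2 and C.3 we take $\nu=\gamma$ and fix $h$, $n$ and $p$ satisfying the following condition. The absolute constant $\delta_0$ is chosen small enough for the estimates below. No constant $C$ depends on it.

**Condition C.1.** We have $p\ge\max(2,\log n)$ and
$$
\delta:=ph^2L\sqrt d+nph^2\sqrt d\,\min(L,\sqrt p\,hM)\le\delta_0.
$$
In addition, either $n^2h^2m\ge1$, or Condition 2.2 holds and $n^2h^2mp\ge1$.

Let $W_s=W*N(0,sI_d)$. The function $\mathrm{tr}H$ is $M\sqrt d$-Lipschitz. Gaussian integration by parts also gives $\nabla\,\mathrm{tr}\nabla^2W_s(x)=s^{-1/2}\mathbb E[H(x+\sqrt s\xi)\xi]$. Hence $|\nabla\,\mathrm{tr}\nabla^2W_s|\le\sqrt d\min(M,Ls^{-1/2})$. Integrating the heat equation over $s\in[0,h^2]$, we obtain
$$
|\nabla W_{h^2}-\nabla W|\le h\sqrt d\min(L,hM)\le\frac{\delta}{nph}.\tag{S6}
$$

Put $\tilde R=R-\mathbb ER$.

**Lemma C.1.** *There is an absolute constant $C_R$ such that*
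$$\mathbb E\exp\{p|\tilde R|/(C_R\delta)\}\le e^p,\qquad\|\vartheta\|_{L^p(\mu)}\le C_R\delta/n.$$

*Proof.* Fix $x$, and let $\bar R(x)=\mathbb E_\xi R(x,x+h\xi)$. We have
$$\nabla_\xi R(x,x+h\xi)=h^2H(x+h\xi)\xi.$$
By (F2), $\|R-\bar R\|_{L^r}\le Crh^2L\sqrt d\le Cr\delta/p$ for every $r\ge2$. It follows that $\mathbb E\exp\{p|R-\bar R|/(C\delta)\}\le2$.

Next, $\bar R=W-W_{h^2}+h^2\,\mathrm{tr}\nabla^2W_{h^2}$. By (S6) and the bound preceding it, $\bar R$ is Lipschitz with constant $2\delta/(nph)$. Under either alternative in Condition C.1, (F1) gives
$$\mathbb E\exp\{p|\bar R-\mathbb E\bar R|/(2\delta)\}\le3e^{p/2}.$$
The first claim follows by Cauchy–Schwarz.

For the second claim, $\vartheta(x,x+h\xi)$ is odd in $\xi$. Its gradient is $-h^2\Gamma\xi$, where $\Gamma=H(x+h\xi)-H(x-h\xi)$. Since $|\Gamma\xi|\le L|\xi|$, (F2) gives
$$\|\vartheta\|_{L^p}\le Cph^2L\sqrt d.$$

Now suppose $M<\infty$. For Lipschitz vector fields $v$, Gaussian integration by parts gives $\mathbb E(v\cdot\xi-\mathrm{div}\,v)^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2$. Summing over the rows of $\Gamma$,
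$$
\mathbb E|\Gamma\xi-\mathrm{div}\,\Gamma|^2\le\mathbb E\|\Gamma\|_F^2+\sum_k\mathbb E\|\partial_k\Gamma\|_F^2\le8h^2M^2d.
$$
By symmetry of the weak third derivatives,
$$\mathrm{div}\,\Gamma=h\{\nabla\mathrm{tr}H(x+h\xi)+\nabla\mathrm{tr}H(x-h\xi)\},$$
which has norm at most $2hM\sqrt d$. Thus $\mathbb E|\Gamma\xi|\le5hM\sqrt d$.

The gradient of $|\Gamma\xi|$ has norm at most $4hM|\xi|$, so (F2) gives $\||\Gamma\xi|\|_{L^p}\le CphM\sqrt d$. A further use of (F2) gives
$$\|\vartheta\|_{L^p}\le Cp^{3/2}h^3M\sqrt d.$$
The smaller of the two bounds on $\|\vartheta\|_{L^p}$ is at most $C\delta/n$. ∎

Define
$$\Theta(x,y)=\exp\{p|\tilde R|/(C_R\delta)\}+\exp\{|x-y|^2/(4h^2d)\},$$
so that $\mathbb E\Theta\le e^{2p}$. Set
$$
\mathcal Y=\{y:\mathbb E[\Theta\mid Y=y]\le e^{20p}\},\qquad E_y=\{x:\Theta(x,y)\le e^{40p}\}.
$$
Then $\mu_Y(\mathcal Y^c)\le e^{-18p}$. Note that $\omega=e^{-\tilde R}\pi_y(e^{\tilde R})$. For $y\in\mathcal Y$, the inequalities of Jensen, Markov and Cauchy–Schwarz give
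$$
\begin{gathered}
|\log\pi_y(e^{\tilde R})|\le C\delta,\qquad\pi_y(\omega^{-2})\le2,\qquad\mathbb E_{\pi_y}|X-y|^2\le80ph^2d,\\
\pi_y(E_y^c)\le e^{-20p},\qquad q_y(E_y^c)\le\sqrt2e^{-10p}\le n^{-2}.
\end{gathered}\tag{S7}
$$
If also $x\in E_y$, then
$$
|\tilde R|+|\log\omega|\le C\delta,\qquad|x-y|^2\le160ph^2d.\tag{S8}
$$
Let
$$\mathcal A=\{(x,y):y\in\mathcal Y,\ x\in E_y,\ |\vartheta|\le e^{20}C_R\delta/n\}.$$
Then $\mu(\mathcal A^c)\le2e^{-18p}$.

For $1\le k\le n$, define the probability measure $\mathbf Q_k=\omega(Z_{k-1})^{-1}\mathbf P_{k-1}$. Under $\mathbf Q_k$ we have $y_k\sim\mu_Y$, then $x_{k-1}\sim q_{y_k}$, and then $x_k\sim S_{y_k}(x_{k-1},\cdot)$.

**Lemma C.2.** *Let $\mathcal G=\{Z_0,\dots,Z_n\in\mathcal A\}$, and let $\mathbf L$ be any of the laws $\mathbf P_k$ or $\mathbf Q_k$. Then $\mathbf L(\mathcal G^c)\le e^{-2p}$, and $|\log(d\mathbf L/d\mathbf P_0)|\le C\delta$ on $\mathcal G$.*

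*Proof.* The density bound follows from (5), (S5) and (S8).

To bound $\mathbf P_k(\mathcal G^c)$, let $l$ be an index nearest to $k$ with $Z_l\notin\mathcal A$. The case $l=k$ has probability $\mu(\mathcal A^c)$. In the other cases, (5) gives
$$
\log\frac{d\mathbf P_k}{d\mathbf P_l}=D_l-D_k\le C\delta+\begin{cases}\tilde R(x_l,y_l),&l>k,\\ \tilde R(Z_l),&l<k.\end{cases}
$$
Under $\mathbf P_l$, both $(x_l,y_l)$ and $Z_l$ have law $\mu$. Lemma C.1 and Jensen's inequality give $\mathbb Ee^{2\tilde R}\le2$. By Cauchy–Schwarz, each $l$ contributes at most $3\mu(\mathcal A^c)^{1/2}$. Since $n\le e^p$, we obtain $\mathbf P_k(\mathcal G^c)\le9e^{-8p}$.

Finally, (S7) gives
$$\mathbf Q_k(\mathcal G^c)\le\mu_Y(\mathcal Y^c)+\{2\mathbf P_{k-1}(\mathcal G^c)\}^{1/2}\le e^{-2p}.\qquad∎$$

### C.3 A Poincaré inequality at one step-size

We use the notation of Lemma A.3, and put $N_1=N+V/n$. Let $\bar x^q(y)$ be the mean of $q_y$. Define
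$$
\zeta(x,y,x')=1_{\mathcal Y}(y)\,a(y)\cdot\{x+x'-2\bar x^q(y)\},\qquad
\eta(y)=1_{\mathcal Y}(y)\,a(y)\cdot\{\bar x^q(y)-\bar x(y)\}.
$$
The first measures the error caused by rejections, and the second the error caused by linearising $W$.

**Lemma C.3.** *Under $\mathbf Q_k$, the variable $\zeta(x_{k-1},y_k,x_k)$ has mean zero given $y_k$, and has $L^2$ norm at most $CN_1$. Moreover, $\|\eta\|\le C\sqrt\delta\,N_1$.*

*Proof.* Fix $y\in\mathcal Y$. Let $r_0=h\sqrt{160pd}$ and
$$
\chi(x)=\min\big\{1,\ \big(2-\max\{\tilde R(x,y),|x-y|/r_0\}\big)_+\big\}.
$$
By (S8), $\chi=1$ on $E_y$. On $\{\chi>0\}$ we have $\omega\ge e^{-3}$ and $h|\nabla_xR|\le2hLr_0\le C\delta$. Hence $\chi$ is $h^{-1}$-Lipschitz.

Apply Lemma B.2 in the variables $t_i=(x_i-c_i)/h$, with $\Psi=R$. Let $\varepsilon_i$ and $\tau_i$ be the quantities of Lemma B.1 for the factors of $q_y$. Using (S7), we obtain
$$
h^4\,\mathbb E_{\pi_y}[a^TH(X)a]\le2\Delta(y),\qquad 
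h^2\sum_ia_i^2\varepsilon_i\le C\{\Delta(y)+h^2|a|^2/n^2\}.\tag{S9}
$$
By Lemma A.3, the last expression has expectation at most $CN_1^2$. Under $\mathbf Q_k$ the coordinates are independent given $y_k$, and both $x_{k-1}$ and $x_k$ have conditional law $q_{y_k}$. The claims about $\zeta$ now follow from Lemma B.1(ii).

For $\eta$, let $v=\nabla_xR=\nabla W(x)-\nabla W(y)$. Lemma B.1(i), applied to $\omega$, gives $\bar x_i^q-\bar x_i=h^2\mathbb E_{\pi_y}[\tau_iv_i]$. On $\mathcal Y$, therefore,
$$
\eta=h^2\mathbb E_{\pi_y}[b\cdot v]+h^2\mathbb E_{\pi_y}[(a-b)\cdot v]-h^2\mathbb E_{\pi_y}\sum_ia_i(1-\tau_i)v_i.\tag{S10}
$$
By (S7), $h^2\mathbb E_{\pi_y}|v|^2\le80\delta^2$. By conditional Cauchy–Schwarz, the second term in (S10) has norm at most $C\delta h\|a-b\|\le C\delta N$.

For the third term, $\omega\le2$ on $E_y$, so $\mathbb E_{\pi_y}(1-\tau_i)^2\le2\varepsilon_i+n^{-2}$. By (S9), this term has norm at most $C\delta N_1$.

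The first term has norm at most $\|1_{\mathcal Y}(Y)h^2b(X)\cdot v\|\le\|h^2b(X)\cdot v\|$. Condition on $X$. Bound the conditional mean by (S6), and the conditional variance by the Gaussian Poincaré inequality. This gives
$$
\|h^2b\cdot v\|\le\delta V/n+h^3\|H(Y)b\|.
$$
The first inequality of Lemma B.2 does not involve $\chi$, so the first inequality in (S9) holds for every $y$. Also $H^2\preceq LH$, and
$$\mathbb E\big[\|H(Y)-H(X)\|_{\rm op}^2\mid X\big]\le d\min(L,hM)^2.$$
Consequently,
$$
\begin{aligned}
h^3\|H(Y)b\|&\le h^3\|H(X)a\|+h^3L\|a-b\|+h^3\|\{H(Y)-H(X)\}b\|\\
&\le\sqrt{2\delta}\,N+\sqrt2\,\delta N+\delta V/n.
\end{aligned}
$$
Adding the three bounds completes the proof. ∎

**Proposition C.4.** *Assume Condition C.1. Let $0\le f\le1$, $\bar f=f-\pi(f)$ and $V^2=\langle\bar f,(I-B)^{-1}\bar f\rangle$. For an absolute constant $C_0$,*
$$
\mathrm{Var}_\pi f\le C_0\big\{\mathcal E(T_h,f)+\mathcal E(K_h,f)+V^2/n^2+e^{-2p}\big\}.
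$$

*Proof.* By Lemma A.2(i), $I-B$ is invertible on mean-zero functions. Apply Lemmas A.3 and C.3 to $g=(I-B)^{-1}\bar f$, for which $N^2=\mathrm{Var}_\pi f$.

*Step 1: a telescoping identity.* Let $v_k=G(y_{k+1})-g(x_k)$. Then
$$
v_k-v_{k-1}=\{G(y_{k+1})+G(y_k)-2g(x_k)\}+\{g(x_k)+g(x_{k-1})-2G(y_k)\}.
$$
The first bracket equals $e(Z_k)-2\bar f(x_k)$. Expanding the second in terms of $\rho$, we find that on $\mathcal G$,
$$
2\sum_{k=1}^n\bar f(x_k)=v_0-v_n+\sum_{k=1}^n\big\{e(Z_k)+\rho(x_{k-1},y_k)+\rho(x_k,y_k)+\zeta(x_{k-1},y_k,x_k)+2\eta(y_k)\big\}.\tag{S11}
$$
We will multiply by $\bar f(x_0)1_{\mathcal G}/(2n)$ and take the expectation $\mathbf E_0$ under $\mathbf P_0$. By Lemma C.2, $L^2$ norms restricted to $\mathcal G$ are comparable under all of our path laws.

*Step 2: the left-hand side.* Put
$$\epsilon^2=\mathcal E(T_h,f)+\mathcal E(K_h,f)+e^{-2p},\qquad\epsilon_k^2=\mathbf E_0[\{f(x_k)-f(x_0)\}^21_{\mathcal G}].$$
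On $\mathcal G$, each $x_k$ would be accepted with probability at least $1/2$. Hence $n^{-1}\sum_k\epsilon_k\le2\epsilon$. The left-hand side of (S11) therefore contributes at least $N^2-\epsilon^2-2N\epsilon$.

*Step 3: the boundary terms and $\eta$.* By (S1), $v_k$ has norm $V$ under $\mathbf P_k$. The boundary terms thus contribute at most $CNV/n$. By Lemma C.3, the terms in $\eta$ contribute at most $C\sqrt\delta NN_1$.

*Step 4: the centred terms.* Let $F(y)=\mathbb E[\bar f(X)\mid Y=y]$. Since $\omega\le2$ on $\mathcal A$, Lemma A.2(iii) gives $\|\bar f(X)-F(Y)\|^2\le2\epsilon^2$. To each remaining term $\psi$ we assign a law $\mathbf L$ and a multiplier $\phi$.

| $\psi$ | $\mathbf L$ | $\phi$ |
|---|---|---|
| $e(Z_k)$ | $\mathbf P_k$ | $\bar f(x_k)$ |
| $\rho(x_{k-1},y_k)$ | $\mathbf P_{k-1}$ | $F(y_k)$ |
| $\rho(x_k,y_k)$ | $\mathbf P_k$ | $F(y_k)$ |
| $\zeta(x_{k-1},y_k,x_k)$ | $\mathbf Q_k$ | $F(y_k)$ |

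In each case $\mathbf L[\phi\psi]=0$ and $|\phi|\le1$. Under $\mathbf L$ we also have $\|\phi\|\le N$ and $\|\psi\|\le CN_1$. By Lemma C.2,
$$
|\mathbf E_0[\phi\psi1_{\mathcal G}]|\le\mathbf L[|\phi\psi|1_{\mathcal G^c}]+C\delta\,\mathbf L|\phi\psi|\le C(e^{-p}+\delta N)N_1.
$$
Replacing $\phi$ by $\bar f(x_0)$ changes the expectation by at most $C(\epsilon_k+\epsilon)N_1$. After averaging over $k$, these terms contribute at most $C(\epsilon+\delta N)N_1$.

*Step 5: conclusion.* Collecting the estimates,
$$
N^2\le\epsilon^2+C\epsilon(N+V/n)+CNV/n+C\sqrt\delta N^2.
$$
For small $\delta_0$ the last term is absorbed into the left-hand side. Young's inequality then gives $N^2\le C_0(\epsilon^2+V^2/n^2)$. ∎

### C.4 Proofs for Section 4

Call the values $h=2^{-j}\sigma$ *grid points*. At each of them,
$$
\mathcal E(T_h,f)+\mathcal E(K_h,f)+\mathcal E(K_h^c,f)\le6(j+2)^2\mathcal E(P,f).\tag{S12}
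$$

*Proof of Theorem 4.1.* Fix a large absolute constant $C_1$, and then a much larger $C_2$. If the constant in the theorem is large enough, then $n/\log n\ge C_2n_*$. In particular, $n$ is large.

Since $\kappa\sqrt d\le n_*^2$, we have $C_1\log n/(mn^2)\le1/(L\sqrt d)\le\sigma^2$. There is therefore a grid point $s$ with
$$C_1\log n\le n^2s^2m<4C_1\log n.$$
It satisfies
$$
s^2L\sqrt d\le\frac{4C_1}{C_2^2},\qquad 
ns^2L\sqrt d\le\frac{4C_1\kappa\sqrt d\log n}{n},\qquad 
ns^3M\sqrt d\le\frac{8C_1^{3/2}\kappa_H\sqrt d\,(\log n)^{3/2}}{n^2}.
$$
By the definition of $n_*$, one of the last two quantities is at most $8C_1^{3/2}/C_2$. Hence
$$s^2L\sqrt d+ns^2\sqrt d\min(L,sM)\le\delta_0.$$
It follows that Condition C.1 holds with $h=s/\sqrt p$, for *every* $p\ge\log n$.

We verify the hypothesis of Lemma A.1. Let $0\le f\le1_A$ with $0<\pi(A)\le1/2$. Then $\pi(f)^2\le\|f\|^2/2$, so $\mathrm{Var}_\pi f\ge\|f\|^2/2$.

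*Case 1: $\ell_A\le n^2\sqrt d$.* Let $p$ be the least power of $4$ with $p\ge\ell_A+\log n$. Then $h=s/\sqrt p$ is a grid point, and
$$
n^2h^2m\ell_A\ge\frac{C_1\ell_A\log n}{4(\ell_A+\log n)}\ge\frac{C_1}{12}.
$$
Let $g=(I-B)^{-1}\bar f$, so that $g=\bar f+Bg$. Lemma A.2(ii) gives
$$
V^2=\langle f,g\rangle\le\|f\|^2+\|f\|\,V\sqrt{30/(h^2m\ell_A)}.
$$
Thus $V^2/n^2\le(2/n^2+360/C_1)\|f\|^2\le\|f\|^2/(4C_0)$. Also $e^{-2p}\le\pi(A)/n^2$. Proposition C.4 now gives
$$
\|f\|^2\le4C_0\{\mathcal E(T_h,f)+\mathcal E(K_h,f)\}+\pi(A)/8.
$$

*Case 2: $\ell_A>n^2\sqrt d$.* Take the grid point with $s^2/(4\sqrt d)<h^2\le s^2/\sqrt d$, and use the compactly supported noise. Then $h^2Ld\le1$ and $h^2m\ell_A\ge C_1/4\ge480$. By Lemma A.2(ii),
$$\langle f,Bf\rangle=\pi(f)^2+\langle f,B\bar f\rangle\le\tfrac34\|f\|^2.$$
Hence, by Lemma A.2(iii), $\|f\|^2\le4\mathcal E(B,f)\le8\mathcal E(K_h^c,f)$.

In both cases $s/h\le3nd^{1/4}$, and $\sigma/s\le n\sigma\sqrt L$. The grid index of $h$ is therefore at most $C\log(nd\sigma\sqrt L)$. By (S12), Lemma A.1 applies with $K=C\log^2(nd\sigma\sqrt L)$. ∎

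*Proof of Proposition 4.2.* Let $h$ be the largest grid point not exceeding $(Ld)^{-1/2}$. Then $h^2m\ge\frac14\min\{\sigma^2m,(\kappa d)^{-1}\}$, and its index is at most $C\log(2+\sigma\sqrt{Ld})$. Since $h^2m\le1$, parts (i) and (iii) of Lemma A.2 give $\mathrm{Gap}(K_h^c)\ge h^2m/24$. Now apply (S12). ∎

*Proof of Theorem 4.3.* Choose $C_1$ and $C_2$ as above, and put $p=\log(n\beta/\epsilon)$. If the constant in the theorem is large enough, then $n\ge C_2n_*p$.

Take a grid point with $C_1\le n^2h^2m<4C_1$. As before, it exists and has index at most $C\log(nd\sigma\sqrt L)$. We have
$$
\delta\le\frac{4C_1p\kappa\sqrt d}{n^2}+\min\Big\{\frac{4C_1p\kappa\sqrt d}{n},\ \frac{8C_1^{3/2}p^{3/2}\kappa_H\sqrt d}{n^2}\Big\}\le\delta_0,
$$
so Condition C.1 holds. Lemma A.2(i) gives $V^2/n^2\le(2/n^2+10/C_1)\mathrm{Var}_\pi f$. By Proposition C.4 and (S12), every $f$ with $0\le f\le1$ satisfies
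$$
\mathrm{Var}_\pi f\le K\mathcal E(P,f)+2C_0e^{-2p},\qquad K=C\log^2(nd\sigma\sqrt L).
$$

Apply this to $f_t=P^t(\beta^{-1}d\pi_0/d\pi)$. Laziness gives $\mathrm{Var}f_{t+1}\le\mathrm{Var}f_t-\mathcal E(P,f_t)$. Therefore $\mathrm{Var}f_t\le e^{-t/K}+2C_0e^{-2p}$. The result follows from $\|\pi_0P^t-\pi\|_{TV}\le\frac\beta2(\mathrm{Var}f_t)^{1/2}$, since $e^{-p}=\epsilon/(n\beta)$ and $n$ is large. ∎
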